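# Local Solutions in Optimal Control of the Obstacle Problem are PLS-Hard to Compute in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the complexity of finding a local solution of the tracking-type optimal control problem for the elliptic obstacle problem. The domain is a three-dimensional cube, and the obstacle, the desired state and the regularization parameter form the input. For the symmetric interior penalty discontinuous Galerkin method on uniform meshes, solving the strong stationarity system is PLS-complete, that is, as hard as any polynomial local search problem. For the continuous problem, it is PLS-hard to compute a control within inverse polynomial $L^2$-distance of any local solution. This holds for piecewise polynomial data in the unit ball of $C^k$, with coefficients given in binary. The proofs use an error-tolerant encoding of local search, obstacles of small capacity, and a dilation argument that excludes partial contact.

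## 1. Introduction

An obstacle makes the state of a system depend nonsmoothly on the load. Optimal control problems with such constraints are in general nonconvex, and their numerical analysis therefore aims at local solutions. This article asks whether that aim can be reached with polynomial work.

Let $\Omega=(-1,1)^3$. For an obstacle $g$, a desired state $u_d$ and a parameter $\nu>0$, consider

$$
\begin{cases}
\min\ \frac12\|u-u_d\|_{L^2(\Omega)}^2+\frac\nu2\|z\|_{L^2(\Omega)}^2,\\
\text{subject to }\ (\nabla u,\nabla(\phi-u))\ge (z,\phi-u)\quad\forall\,\phi\in\mathcal K,\\
\text{and }\ u\in\mathcal K:=\{\phi\in H_0^1(\Omega):\phi\ge g\}.
\end{cases}\tag{A}
$$

Local solutions of (A) are strongly stationary [20, 21], and sufficient conditions for quadratic growth are given in [18, 7]. Under quadratic growth, Meyer and Thoma [19] proved that a local solution is approximated at an algebraic rate by local solutions of the conforming discretization. Our starting point is the work of Antil, Khandelwal and Rakhimov [3]. It treats the symmetric interior penalty discontinuous Galerkin (SIPG) method, formulates its strong stationarity system, and names a posteriori error control as the next goal.

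These estimates assert that suitable discrete local solutions exist. They do not say how to find one. Regularization methods such as [14] converge to points that satisfy weaker stationarity conditions, and primal-dual active set iterations have been observed to cycle [2]. The problem is convex for subharmonic obstacles [7], and [2] gives a sufficient test for global optimality. We know of no published complexity lower bound for finding local solutions of (A) or of its finite element discretizations.

Since a local solution always exists, the natural complexity class is PLS, polynomial local search [16]. For general quadratic programs, finding a local minimizer is NP-hard [1], and finding a KKT point is complete for a subclass of PLS [13]. Global PDE-constrained optimization with discrete controls is NP-hard [6]. These reductions choose the matrices of the problem freely. In (A) the operator is the Laplacian, and the hardness has to come from the data.

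Our contributions are the following.

- For the SIPG discretization of (A) on uniform meshes, solving the strong stationarity system is PLS-complete (Theorem 5.4).
- The difficulty is already present in (A). For every fixed $k\ge2$ and piecewise polynomial data in the unit ball of $C^k$, it is PLS-hard to approximate *any one* local solution to inverse polynomial accuracy (Theorem 5.6).
- Consequently, unless all of PLS is solvable in polynomial time, no method reaches a prescribed distance from the set of local solutions with polynomial work on this class of data. This includes adaptive methods with any stopping criterion (Corollary 5.7).

These are worst-case results in dimension three. The parameter $\nu$ is part of the input and is polynomially small. The data have polynomially many bits, but their local amplitudes range over exponentially different scales. Accuracy means distance to a solution rather than smallness of a residual, a distinction studied in [12].

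Section 2 collects the preliminaries. Section 3 rewrites the strong stationarity conditions as one complex equation, and Section 4 does the same for the SIPG method. The reductions are given in Section 5, followed by conclusions in Section 6. Appendix A contains the estimates for the discrete Green's function.

## 2. Preliminaries and complexity notions

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm. All forms are extended bilinearly to complex functions. The following facts can be found in [7, Theorem 2.2 and Corollary 2.5].

**Theorem 2.1.** *Let $g\in H^2(\Omega)$ with $g\le0$ on $\partial\Omega$. For each $z\in L^2(\Omega)$ the state $u=S(z)$ is unique and lies in $H^2(\Omega)\cap H_0^1(\Omega)$. It is characterized by*
$$-\Delta u=z+\zeta,\qquad u\ge g,\qquad \zeta\ge0,\qquad (u-g)\zeta=0 .$$
*On the contact set $\mathcal C=\{u=g\}$ one has $\zeta=-\Delta g-z$ a.e. Problem (A) has a global solution.*

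Let $F(z)$ be the reduced cost. A *local solution* is a local minimizer of $F$ in $L^2(\Omega)$.

A problem in PLS has candidate solutions of polynomial length with integer costs. In polynomial time one can produce a candidate, evaluate its cost, and find a better neighbor if there is one. The task is to find a candidate with no better neighbor. A search problem is *PLS-hard* if instances of every PLS problem can be mapped to it in polynomial time, so that every solution can be mapped back in polynomial time.

**Theorem 2.2** (Schäffer and Yannakakis [23]). *The following problem is PLS-complete. Given a graph with nonnegative integer edge weights in binary, find a cut whose weight cannot be increased by moving one vertex.*

We call such a cut *locally optimal*. The continuous search problem is as follows.

**Problem 2.3.** Fix $k\ge2$. The input consists of

- an integer $M$ in unary and a rational $\nu\in[1/M,1]$;
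- functions $g,u_d$ in the unit ball of $C^k(\overline\Omega)$, with $g<0$ on $\partial\Omega$.

On each of $M^3$ congruent subcubes, $g$ and $u_d$ are polynomials of degree at most $k+7$ in each variable, with rational coefficients in binary. The output is a rational piecewise polynomial control within $L^2$-distance $1/M$ of some local solution of (A).

## 3. The strong stationarity conditions

We use Mignot's theorem [20] in the form of [7, Theorem 2.8].

**Theorem 3.1.** *Let $z$ be a local solution with state $u$ and multiplier $\zeta$, and set*
$$\mathcal M=\{\phi\in H_0^1(\Omega):\phi\ge0\text{ quasi-everywhere on }\mathcal C,\ (\zeta,\phi)=0\}.$$
*Then $p=-\nu z$ belongs to $\mathcal M$, and $\lambda=-\Delta p-(u-u_d)$ satisfies $\langle\lambda,\phi\rangle\le0$ for all $\phi\in\mathcal M$.*

We take $\nu=1/(4L^4)$ for an integer $L$. A dilation turns (A) into the same problem on $\Omega_L=(-L,L)^3$ with $\nu=1/4$, and we work in this normalization. The data are specified by a reference state $u_0\in C_c^4(\Omega_L)$ and a gap function $\gamma$:
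$$q_0=-\tfrac12\Delta u_0,\qquad u_d=u_0+\tfrac14\Delta^2u_0,\qquad g=u_0-\gamma. \tag{3.1}$$
For any control put $q=z/2$, $v=u-u_0$, $y=q-q_0$ and $w=u-g=v+\gamma$. Expanding the cost gives
$$-\Delta v=2y+\zeta,\qquad 2F(z)=\text{const}+\|v\|^2+\|y\|^2-(q_0,\zeta). \tag{3.2}$$

At a local solution, $\Lambda=2\lambda$ is supported in $\mathcal C$ and
$$-\Delta y=-2v-\Lambda . \tag{3.3}$$
Moreover, $\chi p\in\mathcal M$ for every Lipschitz $\chi\ge0$. Hence
$$q\le0\ \text{ q.e. on }\mathcal C,\qquad q=0\ \text{ a.e. on }\{\zeta>0\},\qquad \langle\Lambda,\chi q\rangle\ge0. \tag{3.4}$$

As for linear-quadratic problems (cf. [4]), the state and adjoint equations combine into
$$(-\Delta+2\mathrm i)(v+\mathrm iy)=\zeta-\mathrm i\Lambda. \tag{3.5}$$
The fundamental solution at distance $s$ is
$$\Gamma(s)=\frac{e^{-(1+\mathrm i)s}}{4\pi s}=\frac{e^{-s}\cos s}{4\pi s}-\frac{\mathrm i}{4\pi}\kappa(s),\qquad \kappa(s):=\frac{e^{-s}\sin s}{s},\quad\kappa(0):=1.$$
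As functions on $\mathbb R^3$, $\kappa$ is Lipschitz and $\operatorname{Re}\Gamma-1/(4\pi s)$ is $C^2$. By the method of images, the Dirichlet Green's function of $\Omega_L$ satisfies
$$\Gamma_L(x,x')=\Gamma(|x-x'|)+O(e^{-L})\qquad\text{for }|x|,|x'|\le L/4. \tag{3.6}$$
The remainder obeys the same bound after two differentiations.

## 4. Discretization

Divide the cube into subcubes of side $h$, and each subcube into six tetrahedra by the Kuhn triangulation. Let $\mathcal V_h$ be the space of discontinuous piecewise affine functions. The SIPG form is
$$
a_h(u,\phi)=\sum_T\int_T\nabla u\cdot\nabla\phi-\sum_e\int_e\Big(\{\nabla u\}\cdot[\phi]+\{\nabla\phi\}\cdot[u]-\frac{\eta}{h_e}[u]\cdot[\phi]\Big),
$$
where $e$ runs over all faces. We use $h_e=|T|/|e|$, which is comparable to $h$ and makes all matrix entries rational. The penalty $\eta$ is any fixed rational number large enough for uniform coercivity in the norm
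$$\|\phi\|_h^2=\sum_T\|\nabla\phi\|_{L^2(T)}^2+\sum_eh_e^{-1}\|[\phi]\|_{L^2(e)}^2.$$

A degree of freedom $i$ is a tetrahedron together with one of its vertices, and $\phi_i$ is the corresponding value of $\phi\in\mathcal V_h$. As in [3], the discrete obstacle $g$ is continuous and piecewise affine. The discrete state minimizes $\frac12a_h(u,u)-(z,u)$ subject to $u_i\ge g_i$ for all $i$, and the cost is that of (A). Since the state depends only on the $L^2$-projection of $z$, local solutions lie in $\mathcal V_h$.

### 4.1. The matrix formulation

Let $\mathbf A$ and $\mathbf M$ be the assembled stiffness and mass matrices, let $u_d\in\mathcal V_h$, and put $w=u-g$. The strong stationarity system (cf. [19] and [3, Section 4]) is
$$
\begin{aligned}
&\mathbf Au=\mathbf Mz+\zeta,\qquad \mathbf Ap=\mathbf M(u-u_d)+\lambda,\qquad p=-\nu z,\\
&w_i\ge0,\quad\zeta_i\ge0,\quad w_i\zeta_i=w_i\lambda_i=\zeta_ip_i=0,\\
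&\lambda_i\le0\ \text{ and }\ p_i\ge0\quad\text{if }w_i=\zeta_i=0 .
\end{aligned}\tag{4.1}
$$

**Problem 4.1.** Given a uniform Kuhn mesh of $\Omega$, a rational $\nu>0$, and rational nodal values of $g\le0$ and $u_d$, find a solution of (4.1).

**Proposition 4.2.** *The solutions of (4.1) are exactly the discrete local solutions, and Problem 4.1 belongs to PLS.*

*Proof.* The map $z\mapsto(w,\zeta)$ is a homeomorphism from $\mathcal V_h$ onto $\{w,\zeta\ge0,\ w\cdot\zeta=0\}$. The cost is a strictly convex quadratic function of $(w,\zeta)$ with gradient $(-\lambda,p)$. Thus (4.1) says that no feasible change of a single coordinate decreases the cost to first order. This is necessary for local optimality, and by convexity it is sufficient.

For an index set $I$, minimize the cost subject to $w,\zeta\ge0$, $w_i=0$ on $I$, and $\zeta_i=0$ off $I$. This convex program is solved exactly in polynomial time [17]. Its value is a rational number of polynomial length, so scaling and rounding give integer costs with the same order.

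Call two index sets neighbors if they differ in one index. If the minimizer for $I$ violates (4.1), it does so at an index with $w_i=\zeta_i=0$, and switching that index strictly lowers the value. Hence a set with no better neighbor yields a solution of (4.1). ∎

### 4.2. The discrete Green's function

The dilation of Section 3 also applies to (4.1). On $\Omega_L$, define $\Delta_h$ by $(-\Delta_hu,\phi)=a_h(u,\phi)$, and use (3.1) with $u_0\in\mathcal V_h$ and $\Delta_h$ in place of $\Delta$. For a degree of freedom $a$, let $G_a$ solve
$$a_h(G_a,\phi)+2\mathrm i(G_a,\phi)=\phi_a\qquad\forall\,\phi\in\mathcal V_h .$$
Write $(G_a)_b=H_{ab}-\mathrm iK_{ab}$ with real symmetric matrices $H,K$. The discrete form of (3.5) is
$$v=H\zeta-K\Lambda,\qquad y=-K\zeta-H\Lambda. \tag{4.2}$$

The next lemma is proved in Appendix A. For points $x_a,x_b$ we write $\kappa_{ab}=\kappa(|x_a-x_b|)$.

**Lemma 4.3.** *There are $c,C,\beta_0>0$, depending only on $\eta$, with the following property. Let $L=10N$ and $e^{-L}\le h\le c/N$. Let the points $x_a$ satisfy $|x_a|\le N$ and $|x_a-x_b|\ge1/N$ for $a\ne b$. Identify each $a$ with a degree of freedom at a vertex nearest to $x_a$. Then*
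$$H_{aa}\ge c/h,\qquad |H_{ab}|\le CNh^{-1/2}e^{-\beta_0|x_a-x_b|}\quad(a\ne b),$$
$$|4\pi K_{ab}-\kappa_{ab}|\le CNh^{1/4}e^{-\beta_0|x_a-x_b|}\quad(\text{all }a,b).$$

## 5. The Complexity Analysis

Our obstacles reproduce prescribed interactions only to inverse polynomial relative accuracy. Local optimality of a cut, however, can depend on exact cancellation among exponentially large weights. We therefore first reformulate the cut problem so that such errors are harmless. We then express it through the kernel $\kappa$, and finally realize it in the discrete and continuous control problems.

### 5.1. An error-tolerant form of local search

The construction uses Savitch's doubling recursion [22], with one energy scale for each level of the recursion. Weighted gates and locks are familiar from [23, 24].

Fix a weighted graph of total weight less than $2^n$, $n\ge1$, and encode cuts by Boolean vectors. Let $\operatorname{val}(Z)=+\infty$ if $Z$ is locally optimal, and let $\operatorname{val}(Z)$ be the weight of $Z$ otherwise. Let $f(Z)$ be obtained by moving the first improving vertex, with $f(Z)=Z$ if there is none. Write $Y\succeq_jZ$ if $\operatorname{val}(Y)\ge\operatorname{val}(Z)+2^j$. Then
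$$f(Z)\succeq_0Z,\qquad Y\succeq_jX\succeq_jZ\ \Rightarrow\ Y\succeq_{j+1}Z, \tag{5.1}$$
and $Y\succeq_nZ$ implies that $Y$ is locally optimal.

Iterated addition and comparison of binary numbers have circuits of logarithmic depth [25]. So we can construct, in polynomial time, NAND formulas of logarithmic depth for $f$ and for each relation $\succeq_j$. In a formula, each gate feeds at most one input of another gate, and the leaves are variables or constants.

For vectors with entries in $[0,1]$ put
$$d(t,t')=\sum_i\big(t_i(1-t_i')+t_i'(1-t_i)\big).$$
Give every gate a variable $t\in[0,1]$. If $t',t''$ denote its inputs, define the *gate penalty*
$$\mathcal G=\sum_{\text{gates }t}2^{\operatorname{depth}(t)}\,d(t,1-t't''),$$
where depth is the distance from the output. The term of a gate outweighs the term of its parent. Therefore:

**(G)** If the inputs of a gate $t$ are Boolean, then $\partial_t\mathcal G\ge1$ when its correct value is $0$, and $\partial_t\mathcal G\le-1$ when its correct value is $1$.

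We now introduce variables in $[0,1]$, arranged in levels $j=0,\dots,n$.

- Level $j$ contains a vector $Z_j$, where $Z_n=0$ is constant.
- Level $0$ contains the gates computing $f(Z_0)$. Their penalty is $E_0$ and their output vector is $Y_0$. We set $b_{Y_0}=1$.
- Each level $j\ge1$ contains two *registers* $X_j$ and $Y_j$, with the respective *claims* $X_j\succeq_{j-1}Z_j$ and $Y_j\succeq_jZ_j$.

A register $Q$ consists of a data vector, also written $Q$, and the gates of a formula testing its claim. Let $\mathcal G_Q$ be their penalty and $o_Q$ the output gate. Set
$$V_Q=\mathcal G_Q+(1-o_Q)+\sum_tt(1-t),$$
where $t$ runs over the data and gate variables of $Q$. Two further variables $s_Q,b_Q$ of the same level are attached to $Q$.

Let $\Theta\ge10$ be a polynomially bounded integer. Choose it to bound the number of vertices, and also the sum of the absolute values of each of $E_0,\mathcal G_Q,V_Q,\mathcal G_Q+1-o_Q$ and of all its first and second derivatives on the unit cube. Put $R=100\Theta^2$ and
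$$\ell_Q=R^2(s_Q-\tfrac12)-1+RV_Q .$$
Define $E=\sum_{j=0}^nR^{3j}E_j$, where for $j\ge1$
$$
\begin{aligned}
E_j={}&\sum_{Q\in\{X_j,Y_j\}}\Big(\tfrac12\ell_Q^2+b_Q(RV_Q-\tfrac12)+R^{-4}b_{Y_{j-1}}d(Q,Y_{j-1})+R^{-5}\mathcal G_Q\Big)\\
&+R^{-1}d\big(Z_{j-1},\,b_{X_j}X_j+(1-b_{X_j})Z_j\big).
\end{aligned}
$$
Each $E_j$ has degree at most six and polynomially bounded coefficients. It involves only levels $j-1$ and $j$.

For $t\in[0,1]$, write $\rho\perp_\varepsilon t$ if
$$t>0\ \Rightarrow\ \rho\le\varepsilon,\qquad\quad t<1\ \Rightarrow\ \rho\ge-\varepsilon .$$
Call a point *$\varepsilon$-stationary* if there are bits $\sigma_Q\in\{0,1\}$ such that, at every level $j$,
$$
\begin{aligned}
&R^{-3j}\partial_tE\perp_\varepsilon t\quad\text{for all variables $t$ other than the $s_Q$},\\
&R^{-3j}\partial_{s_Q}E-R^2\sigma_Q\perp_\varepsilon s_Q,\qquad(2\sigma_Q-1)(s_Q-\tfrac12)\ge-\varepsilon .
\end{aligned}\tag{5.2}
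$$
The bit $\sigma_Q$ selects one of the two slopes of a concave kink at $s_Q=1/2$. It is essential that intermediate slopes are not allowed.

**Lemma 5.1.** *Let $\varepsilon=R^{-6}$. At every $\varepsilon$-stationary point, $Y_n$ is a locally optimal cut.*

*Proof.* **Step 1. The locks.** We have $R^2(\ell_Q-\sigma_Q)\perp_\varepsilon s_Q$. Since $0\le V_Q\le\Theta$, this excludes $s_Q\in\{0,1\}$. Hence $|\ell_Q-\sigma_Q|\le\varepsilon R^{-2}$. Call $Q$ *locked* if $\sigma_Q=1$ and *open* otherwise. The last condition in (5.2) gives
$$RV_Q\le3\ \text{ if $Q$ is locked},\qquad RV_Q\ge\tfrac34\ \text{ if $Q$ is open}. \tag{5.3}$$

**Step 2. Downward induction.** Suppose that $Z_j$ is Boolean, and let $Q$ be a locked register of level $j$. By (5.3), its data and gate variables are within $6/R$ of a Boolean vector $\bar t$. At $\bar t$, the function $\mathcal G_Q+1-o_Q$ is a nonnegative integer less than one, so it vanishes. As this function is nonnegative on the cube, its inward derivatives at $\bar t$ are nonnegative.

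It follows that, at the given point, the derivative of $V_Q$ in each of these inward directions is at least $1-(12+6\Theta)/R\ge1/2$. For the data and gate variables,
$$\big|R^{-3j}\partial_tE-R(\ell_Q+b_Q)\partial_tV_Q\big|\le1.$$
Thus (5.2) forces them to equal $\bar t$. A locked register is therefore Boolean, has $V_Q=0$, and satisfies its claim.

For any register of level $j$, the normalized derivative in $b_Q$ differs from $RV_Q-\frac12$ by at most $2\Theta/R$. Hence $b_Q=\sigma_Q$.

Let $Z^*=X_j$ if $X_j$ is locked, and $Z^*=Z_j$ otherwise. The normalized derivative in the $i$th entry of $Z_{j-1}$ differs from $R^2(1-2Z_i^*)$ by at most $7R\Theta$. So $Z_{j-1}=Z^*$ is Boolean. Starting from $Z_n=0$, these conclusions hold at all levels.

**Step 3. Upward induction.** By (G), $Y_0=f(Z_0)$, because the remaining contribution to each gate derivative is at most $2/R$. Thus $Y_0\succeq_0Z_0$.

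Suppose that $Y_{j-1}$ is Boolean, $b_{Y_{j-1}}=1$ and $Y_{j-1}\succeq_{j-1}Z_{j-1}$. Let $Q$ be an open register of level $j$. Since $b_Q=0$ and $|\ell_Q|\le\varepsilon R^{-2}$, the normalized derivatives in its data and gate variables differ by at most $\varepsilon$ from those of
$$R^{-4}d(Q,Y_{j-1})+R^{-5}\mathcal G_Q .$$
Hence $Q=Y_{j-1}$, and by (G) all gates of $Q$ are correct. As $V_Q\neq0$ by (5.3), the cut $Y_{j-1}$ does not satisfy the claim of $Q$.

If $X_j$ were open, then $Z_{j-1}=Z_j$, and $Y_{j-1}$ would satisfy the claim of $X_j$. So $X_j$ is locked, and
$$Y_{j-1}\succeq_{j-1}Z_{j-1}=X_j\succeq_{j-1}Z_j .$$
By (5.1), $Y_{j-1}$ satisfies the claim of $Y_j$. Therefore $Y_j$ is locked as well, and the induction continues. At the top level, $Y_n\succeq_nZ_n$. ∎

### 5.2. Threshold networks with the kernel $\kappa$

We next pass to networks of Hopfield type [15] whose couplings are determined by positions in space.

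**Definition 5.2.** Let $0<\beta\le1/10$. A *network of order $N$* consists of at most $N$ rational points $x_a\in\mathbb R^3$, with rational masses $m_a\in(0,1]$ and thresholds $\theta_a$, such that for $a\ne b$
$$|x_a|\le N,\quad |x_a-x_b|\ge\frac1N,\quad|\theta_a|\le Nm_a,\quad m_b\le Nm_ae^{\beta|x_a-x_b|}. \tag{5.4}$$
A Boolean vector $\sigma$ is *stable* if
$$(2\sigma_a-1)\Big(\sum_b\kappa_{ab}m_b\sigma_b-\theta_a\Big)\ge-\frac{m_a}N\qquad\text{for all }a. \tag{5.5}$$

**Proposition 5.3.** *Fix $\beta\in(0,1/10]$. From a weighted graph one can construct in polynomial time a network of polynomially bounded order $N$ with the following property. A locally optimal cut can be computed in polynomial time from any stable vector, using only the entries $\sigma_a$ with $m_a\ge1/N$.*

*Proof.* In this proof, $O^*$ hides a polynomial in the size of the instance. That polynomial does not depend on the parameters $\delta,D,n_1$ chosen below.

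**Step 1. A bipartite system.** By the polarization identity
$$t_1\cdots t_l=\frac1{l!}\sum_{I\subset\{1,\dots,l\}}(-1)^{l-|I|}\Big(\sum_{i\in I}t_i\Big)^l,$$
each $E_j$ is a sum of polynomially many terms $\varphi(\alpha\cdot t)$. Here $\varphi$ is a monomial, $6\alpha$ has nonnegative integer entries, and $|\alpha|_1\le1$. Write $\varphi(s)=A_0s^2/2-\psi(s)$ with $A_0\ge9+\max_{[-1,1]}|\varphi''|$, and use
$$(\alpha\cdot t)^2=|\alpha|_1\sum_i\alpha_it_i^2-\sum_{i<l}4\alpha_i\alpha_l\Big(\frac{t_i-t_l}2\Big)^2 .$$
This gives
$$E(t)=\sum_iW_i\,e_i(t_i)-\sum_cW_c\,\psi_c(\alpha_c\cdot t).$$
The $e_i$ are quadratics, $|\alpha_c|_1\le1$, and $\psi_c''\ge1$ on $[-1,1]$. All coefficients of $e_i$ and $\psi_c$ are $O^*(1)$. An index $c$ arising from $E_j$ is given level $j$, and $W=R^{3j}$ for every index of level $j$.

Call the indices $i$ *rows* and the indices $c$ *columns*. Extend $\psi_c'$ with slope one outside $[-1,1]$, and take $A=O^*(1)$ with $A\ge1+\max_{[-1,1]}|\psi_c'|$. Define symmetric couplings and scalar functions by
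$$J_{ic}=2AW_c\alpha_{c,i},\qquad \varphi_c(s)=2A(\psi_c')^{-1}\big(A(2s-1)\big),\qquad\varphi_i(s)=e_i'(s)+\frac1{2W_i}\sum_cJ_{ic}.$$
There are no couplings between two rows or two columns. Give each column a variable $t_c\in[0,1]$. For every row or column $b$, consider the condition
$$\varphi_b(t_b)-R^2\sigma_b-\frac1{W_b}\sum_{b'}J_{bb'}t_{b'}\ \perp_{\varepsilon'}\ t_b. \tag{5.6}$$
Here $\sigma_b=0$ unless $t_b$ is one of the $s_Q$. In that case $\sigma_b$ is a bit with $(2\sigma_b-1)(t_b-\frac12)\ge-\varepsilon'$.

Since $\varphi_c(0)\le-4A$ and $\varphi_c(1)\ge4A$, condition (5.6) gives $0<t_c<1$ and
$$A(2t_c-1)=\psi_c'(\alpha_c\cdot t)+O^*(\varepsilon').$$
Substituting into the row conditions yields (5.2), provided that $\varepsilon'$ is a sufficiently small inverse polynomial. It remains to realize (5.6).

**Step 2. The sites.** Add uncoupled rows and columns so that each level has exactly $n_0$ of each. Number the rows by increasing level, and likewise the columns. Then $J_{ic}=0$ for $|i-c|>2n_0$.

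Let $\delta$ be a small inverse polynomial. Choose $D\in2\pi\mathbb N+\pi/2$, of logarithmic size, such that $D\ge20$ and
$$\epsilon_0:=\kappa(D)=e^{-D}/D\le\delta,\qquad e^{-1.1D}\le\epsilon_0\delta^2,\qquad R^{3/2}\le e^{\beta D}.$$
Represent rows and columns by chains of *sites*, indexed by integers $l$:
$$
\begin{aligned}
\text{row }i:&\quad(lD,\ 2iD,\ 0),&&|l-2i|\le4n_0,\\
\text{column }c:&\quad(2cD,\ lD,\ D-\tfrac\pi2+d_{c,l}),&&|l-2c|\le4n_0 .
\end{aligned}
$$
If $|i-c|\le2n_0$, one site of column $c$ lies directly above one site of row $i$. We call this pair a *crossing*.

The kernel vanishes at $D-\pi/2$, and $\kappa'\ge\epsilon_0$ within distance $1/10$ of that point. So we can choose $d_{c,2i}=O^*(\delta)$ with
$$\kappa\big(D-\tfrac\pi2+d_{c,2i}\big)=\epsilon_0\delta\,J_{ic}/\sqrt{W_iW_c}.$$
Set all other $d_{c,l}$ to zero. Consecutive sites of a chain have coupling $\epsilon_0(1+O^*(\delta^2))$. Pairs that are neither consecutive nor crossings are at least $1.3D$ apart.

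Give the sites of chain $b$ the amplitude $\omega_b=(W_b/R^{3n})^{1/2}\le1$. Their first coordinate is within $4n_0D$ of $2bD$. Hence the levels of two sites at distance $s$ differ by at most $5+s/D$, and
$$\omega_{b'}\le R^8e^{\beta s}\omega_b. \tag{5.7}$$

**Step 3. The points.** Call the first site of each chain its *head*. At a site of chain $b$ with $\deg\in\{1,2\}$ neighbors in that chain, put
$$\Psi(t)=t+\epsilon_0\big(\deg\cdot\,t+\delta\,\varphi_b(t)\mathbf 1_{\rm head}\big).$$
This function is increasing and has Lipschitz constant at most two.

Let $n_1=\lceil(\epsilon_0\delta^2)^{-1}\rceil$. Within distance $1/n_1$ of the site, place $n_1$ *ordinary* points of mass $\omega_b/n_1$, with thresholds $\omega_b\Psi(l/n_1)$ for $1\le l\le n_1$. At the head of the row of each $s_Q$, add one point of mass $\omega_b\epsilon_0\delta R^2$ and threshold $\omega_b/2$. Its state will be the bit $\sigma_b$.

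Take rational positions with inverse polynomial separation. Round masses to relative accuracy $1/n_1$, and thresholds to accuracy $\omega_b/n_1$. By (5.7), conditions (5.4) hold for a polynomially bounded $N\ge n_1$.

**Step 4. Stable vectors.** Let $\sigma$ be stable. For a site $s$ of chain $b$, let $t_s$ be the fraction of its ordinary points that have state one. At every point $a$ of this site,
$$
\frac1{\omega_b}\sum_{a'}\kappa_{aa'}m_{a'}\sigma_{a'}=t_s+\epsilon_0\sum_{s'\sim s}t_{s'}+\epsilon_0\delta\big(R^2\sigma_b\mathbf 1_{\rm head}+f_s\big)+O^*(\epsilon_0\delta^2). \tag{5.8}
$$
Here $s'\sim s$ denotes neighbors in the chain. The term $f_s$ equals $J_{bb'}t_{s''}/W_b$ if $s$ crosses a site $s''$ of chain $b'$, and is zero otherwise. All remaining sites contribute $O^*(e^{-1.1D})$ by (5.7).

If $t_s>0$, some ordinary point with index at least $n_1t_s$ has state one. If $t_s<1$, some ordinary point with index at most $n_1t_s+1$ has state zero. Applying (5.5) and (5.8) to these points gives
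$$\sum_{s'\sim s}(t_s-t_{s'})+\delta\Big(\big(\varphi_b(t_s)-R^2\sigma_b\big)\mathbf 1_{\rm head}-f_s\Big)\ \perp_{O^*(\delta^2)}\ t_s. \tag{5.9}$$
The first sum is nonpositive when $t_s=0$ and nonnegative when $t_s=1$. So (5.9) shows that it is $O^*(\delta)$ at every site. Summing along the chain, all its values $t_s$ agree up to $O^*(\delta)$.

Set $t_b=0$ if some site of the chain has value zero, and $t_b=1$ if some site has value one. Otherwise let $t_b$ be the value at the head. If $t_b>0$, the upper inequalities in (5.9) hold at all sites of the chain. If $t_b<1$, the lower ones do. On adding them, the first sums cancel, and we obtain (5.6) with $\varepsilon'=O^*(\delta)$. The condition on $\sigma_b$ follows from (5.8) at the additional point.

For small $\delta$, Lemma 5.1 applies. The rows of $Y_n$ have amplitude one, so the cut is read from points of mass $1/n_1\ge1/N$. ∎

Increasing $N$ preserves the proposition, so we may assume that $N$ exceeds any fixed constant. From now on $L=10N$. We write $A\lesssim B$ for $A\le CN^CB$, and $O^*$ has the corresponding meaning. The constant $C$ is independent of the network and of the parameters $h,r,\tau$ below.

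### 5.3. Complexity of local solutions: the discrete problem

**Theorem 5.4.** *For every fixed penalty $\eta$ as in Section 4, Problem 4.1 is PLS-complete.*

*Proof.* Membership is Proposition 4.2. For hardness, take the network of Proposition 5.3 with $\beta\le\beta_0$. Let $h=N^{-c_0}$ for a sufficiently large fixed integer $c_0$. Identify each $a$ with a degree of freedom as in Lemma 4.3, and call the other degrees of freedom at the same vertex its *siblings*.

**Step 1. The data.** We first show that both $u_0$ and $\Delta_hu_0$ can be prescribed at all degrees of freedom of the selected vertices.

Let $T$ contain such a vertex $x$, let $e$ be the opposite face, and let $T'$ be the neighbor across $e$. Let $\phi'$ be the barycentric coordinate of $T'$ that vanishes on $e$, extended by zero. For $\phi$ supported in $T$,
$$a_h(\phi',\phi)=-\tfrac12\,\partial_n\phi'\int_e\phi,$$
where $n$ points into $T'$. Evaluation at $(T,x)$ is represented in $L^2(T)$ by $4(5\phi_x-1)/|T|$, where $\phi_x$ is the barycentric coordinate of $x$. This function is a nonzero constant on $e$. Hence $\Delta_h\phi'\ne0$ at $(T,x)$.

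The star of $x$ in the Kuhn mesh is convex, so $T'$ meets it only in $e$. Thus $\Delta_h\phi'$ vanishes on the other tetrahedra of the star. Adding multiples of the functions $\phi'$ adjusts the required values independently.

Choose rational numbers $P_a=4\pi H_{aa}m_a(1+O(h))$. Construct $u_0$ with
$$(u_0)_a=\theta_a,\quad(q_0)_a=P_a,\qquad\quad(u_0)_i=B',\quad(q_0)_i=0\ \text{ at siblings }i.$$
Let $g=0$ at the selected vertices and $g=-B$ at all others, and define $u_d$ by (3.1). With $B,B'>0$ chosen below, all data are computed by rational linear algebra in polynomial time.

**Step 2. Location of the contact.** Consider a solution of (4.1), with contact set $\mathcal C=\{i:w_i=0\}$. Test the equations for $v$ and $y$ with $v$ and $y$. Since $\Lambda_iq_i\ge0$,
$$a_h(v,v)+a_h(y,y)=\zeta\cdot v-\Lambda\cdot y\le\sum_{i\in\mathcal C}\big(\zeta_i\gamma_i^-+|\Lambda_i||(q_0)_i|\big),$$
where $\gamma^-=\max(-\gamma,0)$. The same equations bound $\zeta_i$ and $\Lambda_i$ linearly in terms of $v$ and $y$. By norm equivalence,
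$$\|v\|_{L^\infty}\le\Pi\max_{i\in\mathcal C}\big(\gamma_i^-+|(q_0)_i|\big), \tag{5.10}$$
with a polynomial $\Pi$ in $N$ and $1/h$ that does not depend on the data.

Choose $B'>\Pi(N+\max_aP_a)$, and then $B>\|u_0\|_{L^\infty}+\Pi(N+\|q_0\|_{L^\infty})$. Estimate (5.10) excludes contact away from the selected vertices. A second application excludes contact at the siblings.

**Step 3. The network equations.** Let $\sigma_a=1$ if $w_a=0$, and $\sigma_a=0$ otherwise. Put $X=\max_a(H_{aa}\zeta_a+|\Lambda_a|)/m_a$. From (4.2), Lemma 4.3 and (5.4),
$$q_a/H_{aa}=4\pi m_a-\Lambda_a+O^*\big(h^{1/2}(1+X)m_a\big), \tag{5.11}$$
$$w_a-H_{aa}\zeta_a=\theta_a-\sum_bK_{ab}\Lambda_b+O^*\big(h^{1/2}Xm_a\big). \tag{5.12}$$
If $\sigma_a=0$, then $\Lambda_a=0$. If $\sigma_a=1$, then either $q_a=0$, or both $q_a\le0$ and $\Lambda_a\le0$. In every case,
$$\Lambda_a=4\pi m_a\sigma_a+O^*\big(h^{1/2}(1+X)m_a\big).$$
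Inserting this into (5.12) at the contact indices gives $X\lesssim1+h^{1/2}X$. Hence $X\lesssim1$, and
$$H_{aa}\zeta_a-w_a=\sum_b\kappa_{ab}m_b\sigma_b-\theta_a+O^*(h^{1/4}m_a).$$
The left side is nonnegative if $\sigma_a=1$ and negative otherwise. Thus $\sigma$ is stable when $c_0$ is large. Proposition 5.3 and Theorem 2.2 complete the proof. ∎

### 5.4. Complexity of local solutions: the continuous problem

We replace each point by a thin needle with a nearly flat tip. As in homogenization with small obstacles [8], a needle acts through its capacity. The new difficulty is that the state might touch only part of a tip, which would give a fractional $\sigma_a$.

Fix a network with $\beta=1/10$, and write $B_a(\rho)$ for the open ball of radius $\rho$ about $x_a$. Put
$$\varrho=\frac1{4N},\qquad\tau=N^{-c_1},\qquad r=N^{-2c_2},\qquad\mu_a=m_ar^{-3/2}.$$
The fixed integer $c_1$ is chosen large, and then $c_2$ is chosen much larger.

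Take cutoffs with values in $[0,1]$ such that $\chi_a=1$ on $B_a(\varrho)$ with support in $B_a(2\varrho)$, and $\tilde\chi_a=1$ on $B_a(r)$ with support in $B_a((1+\tau)r)$. They can be chosen as sums of tensor-product B-splines of degree $k+5$ on a uniform grid of inverse polynomial width. Define the data by (3.1), with
$$
\begin{aligned}
u_0&=-\sum_a\chi_a\frac{m_a}{3r}|x-x_a|^2,\\
\gamma&=\sum_a\tilde\chi_a\Big(\theta_a+\frac{\mu_a}6|x-x_a|^2\Big)+B\Big(1-\sum_a\tilde\chi_a\Big).
\end{aligned}\tag{5.13}
$$
Here $B\ge2N$ is a sufficiently large power of $N$. Note that $q_0=m_a/r$ on $B_a(\varrho)$.

**Lemma 5.5.** *Every local solution for the data (5.13) determines a stable vector $\sigma$. If $\psi_a\ge0$ is radial about $x_a$, is supported in $\{2r\le|x-x_a|\le3r\}$, and satisfies $\int\psi_a/|x-x_a|=1$, then*
$$|(y,\psi_a)+m_a\sigma_a|\le m_a/4. \tag{5.14}$$

*Proof.* **Step 1. Location of the contact.** Test (3.2) with $v$ and (3.3) with $y$. Since $-\gamma\le N\sum_a\chi_a$, condition (3.4) gives
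$$\|\nabla v\|^2+\|\nabla y\|^2=(\zeta,v)-\langle\Lambda,y\rangle\le\Big(\zeta,N\sum_a\chi_a\Big)+\langle\Lambda,q_0\rangle .$$
Substituting the equations for $\zeta$ and $\Lambda$ bounds $\|\nabla y\|$ by a power of $N$ that is independent of $B$. As $-\Delta v\ge2y$, we get a lower bound of the same kind for $v$. For $B$ large, $\mathcal C$ is therefore a union of compact sets $\mathcal C_a\subset B_a((1+\tau)r)$. Split $\zeta=\sum\zeta_a$ and $\Lambda=\sum\Lambda_a$ accordingly.

**Step 2. Bounds at each needle.** Let $\mathcal N$ be convolution with $1/(4\pi|x|)$, and put $\|\Lambda_a\|_*=\|\nabla\mathcal N\Lambda_a\|_{L^2(\mathbb R^3)}$. If $\Lambda_a$ is supported in $B_a(\rho)$, a cutoff argument gives
$$|\langle\Lambda_a,\phi\rangle|\le C\rho^{1/2}\|\Lambda_a\|_*\sup_{B_a(2\rho)}\big(|\phi|+\rho|\nabla\phi|\big). \tag{5.15}$$
On $B_a(\varrho)$ write
$$v=\mathcal N\zeta_a+v_a,\qquad y=-\mathcal N\Lambda_a+y_a,$$
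so that $-\Delta v_a=2y$ and $-\Delta y_a=-2v$. Let
$$X=\max_a\big(\|\zeta_a\|_{L^1}+r^{1/2}\|\Lambda_a\|_*\big)/m_a.$$
Equations (3.5), (3.6), (5.4) and (5.15) yield $|v_a|+|y_a|+|\nabla y_a|\lesssim Xm_a$ on $B_a(\varrho)$.

By (3.4), $\|\Lambda_a\|_*^2\le\langle\Lambda_a,m_a/r+y_a\rangle$. Hence $r^{1/2}\|\Lambda_a\|_*\lesssim(1+rX)m_a$. On $\mathcal C_a$ we have
$$\frac{\|\zeta_a\|_{L^1}}{16\pi r}\le\mathcal N\zeta_a\le-\theta_a-v_a\lesssim(1+X)m_a .$$
Thus $X\lesssim1+rX$. For small $r$ this implies
$$\|\zeta_a\|_{L^1}\lesssim rm_a,\qquad\|\Lambda_a\|_*\lesssim r^{-1/2}m_a,\qquad|v|+|y_a|+|\nabla y_a|\lesssim m_a\ \text{ on }B_a(\varrho). \tag{5.16}$$

Define
$$\hat m_a=\frac{\langle\Lambda_a,1\rangle}{4\pi},\qquad\xi_a=\sum_b\kappa_{ab}\hat m_b-\theta_a,\qquad e_a=v_a+\theta_a+\xi_a .$$
In the kernel representation of $v_a$, the contribution of $\zeta$ is $O^*(rm_a)$. On $B_a(4r)$, replacing the kernel acting on $\Lambda_b$ by $\kappa_{ab}/(4\pi)$ causes an error of the same order, by (5.15). Consequently,
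$$w=\mathcal N\zeta_a-\xi_a+(\gamma-\theta_a)+e_a,\qquad \delta_a:=\sup_{B_a(4r)}|e_a|\lesssim rm_a. \tag{5.17}$$

**Step 3. The shape of the contact set.** Fix $a$, move $x_a$ to the origin, and drop the index from $m,\mu,\theta,\xi,e,\delta$ and the balls. Since $\mu r^2=mr^{1/2}$, we may assume that $\delta<\mu\tau^2r^2/48$.

The potential $\Phi_\rho=\mathcal N(\mu\mathbf 1_{B(\rho)})$ equals $\mu\rho^3/(3|x|)$ outside $B(\rho)$. It satisfies
$$\Phi_\rho\ge\frac{\mu\rho^2}2-\frac{\mu|x|^2}6+\frac\mu6(|x|-\rho)_+^2, \tag{5.18}$$
with equality in $B(\rho)$. Define $\rho\ge0$ by $\mu\rho^2/2=(\xi-\delta)_+$.

*Case (i): $\rho\ge\rho_1:=(1-\tau)r$.* The function $\Phi_{\rho_1}+\xi+\delta-\mu\rho_1^2/2$ is nonnegative and superharmonic. By (5.17) and (5.18), it dominates $\mathcal N\zeta_a$ on $\mathcal C_a$, and hence everywhere. Thus $w\le2\delta$ in $B(\rho_1)$.

Next, $y\le0$ q.e. on $\mathcal C_a$, $|y|\lesssim m/r$ on $\partial B(4r)$, and $|\Delta y|\lesssim m$ in $B(4r)\setminus\mathcal C_a$. The maximum principle gives $y\lesssim m/r$, so $y\le\mu/4$. Hence $\Delta w=\mu-2y\ge\mu/2$ on $\{w>0\}\cap B(r)$.

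We use the standard nondegeneracy argument [5]. If $w(x_0)>0$ for some $x_0\in B((1-2\tau)r)$, the maximum principle for $w-\mu|x-x_0|^2/12$ gives
$$\sup_{|x-x_0|\le\tau r}w\ge\mu\tau^2r^2/12>2\delta,$$
a contradiction. Therefore $B((1-2\tau)r)\subset\mathcal C_a$. In this ball $\zeta=\mu-2y>0$, so $q=0$ and $\mathcal N\Lambda_a=m/r+y_a$.

The mean of $\mathcal N\Lambda_a$ over $\partial B((1+\tau)r)$ is $\hat m_a/((1+\tau)r)$. By the Cauchy–Schwarz inequality, it differs from the mean over $\partial B((1-2\tau)r)$ by at most $C(\tau/r)^{1/2}\|\Lambda_a\|_*$. We conclude that
$$|\hat m_a-m|\lesssim\tau^{1/2}m,\qquad\xi\ge0. \tag{5.19}$$

*Case (ii): $\rho<(1-\tau)r$.* The inequality $w\ge0$ gives $\mathcal N\zeta_a\ge\Phi_\rho$ in $B(\rho)$, and hence everywhere. Letting $|x|\to\infty$, and using (5.17) and (5.18), we obtain
$$\|\zeta_a\|_{L^1}\ge\mu|B(\rho)|,\qquad\mathcal C_a\subset B(\rho+\tau r/2). \tag{5.20}$$
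If $\rho<\tau r$, then (5.15) and (5.16) give
$$|\hat m_a|\lesssim\tau^{1/2}m,\qquad\xi\le mr^{1/2}. \tag{5.21}$$

**Step 4. Partial contact is unstable.** Suppose that $\tau r\le\rho<(1-\tau)r$. We contradict local optimality by a scaling argument in the manner of Derrick [10]. In this case (5.16) and (5.20) imply
$$0\le\xi\le mr^{1/2},\qquad\|y\|_{L^2(B(4r))}+r\|\nabla y\|_{L^2(B(4r))}\lesssim mr^{1/2}.$$
Also $\zeta_a=(\mu-2y)\mathbf 1_{\mathcal C_a}$, so $\|\zeta_a\|\lesssim m$. Interior estimates for $-\Delta e=2y$ and $-\Delta y_a=-2v$ give
$$
\begin{aligned}
r^j\|D^je\|_{L^2(B(3r))}&\lesssim mr^{5/2}\quad(0\le j\le3),\\
r^j\|D^jy_a\|_{L^2(B(3r))}&\lesssim mr^{3/2}\quad(0\le j\le2).
\end{aligned}\tag{5.22}
$$

For $s$ near one, let $\mathcal D_s\phi=s^2\phi(\cdot/s)$. Take standard smooth cutoffs such that $\chi=1$ on $B(\varrho/2)$ with support in $B(\varrho)$, and $\chi'=1$ on $B(3r/2)$ with support in $B(2r)$. Define
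$$
\begin{aligned}
v^s&=v+\chi(\mathcal D_s-I)(\mathcal N\zeta_a-\xi)+\chi'(\mathcal D_s-I)e,\\
\zeta^s&=\zeta-\zeta_a+\zeta_a(\cdot/s),\qquad 2y^s=-\Delta v^s-\zeta^s .
\end{aligned}
$$
The function $|x|^2$ is invariant under $\mathcal D_s$. Hence $v^s+\gamma=\mathcal D_sw$ in $B((1-\tau/4)r)$. On the rest of $\operatorname{supp}\chi$, the function $w$ has a positive minimum, and $v^s\to v$ uniformly. So for $s$ close to one, $v^s$ and $\zeta^s$ satisfy the complementarity conditions, and $u_0+v^s$ is the state of the control $z^s=2(q_0+y^s)$.

Since $\mathcal D_s\mathcal N\zeta_a=\mathcal N(\zeta_a(\cdot/s))$,
$$2(y^s-y)=-\Delta\big(\chi'(\mathcal D_s-I)e\big)-(2\nabla\chi\cdot\nabla+\Delta\chi)(\mathcal D_s-I)(\mathcal N\zeta_a-\xi).$$
Outside $B(2r)$ we have $|\mathcal N\zeta_a|+|x||\nabla\mathcal N\zeta_a|+|x|^2|D^2\mathcal N\zeta_a|\lesssim rm/|x|$. Moreover, $\|\nabla\mathcal N\zeta_a\|^2=(\zeta_a,\mathcal N\zeta_a)\lesssim rm^2$. Together with (5.22), these bounds give
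$$\|v^s-v\|^2+\|y^s-y\|^2\lesssim m^2r(s-1)^2. \tag{5.23}$$
By (3.3), the terms linear in the perturbation are
$$
\begin{aligned}
2(v,v^s-v)+2(y,y^s-y)&=-\langle\Lambda_a,v^s-v\rangle-(y,\zeta^s-\zeta)\\
&=4\pi\hat m_a\xi(s^2-1)-(y_a,\zeta^s-\zeta)-\langle\Lambda_a,(\mathcal D_s-I)e\rangle .
\end{aligned}
$$
The last two terms are $C^2$ in $s$. Indeed, $(y_a,\zeta_a(\cdot/s))=s^3(y_a(s\,\cdot),\zeta_a)$ with $y_a\in H^2$ locally, and $s\mapsto\chi'\mathcal D_se$ is $C^2$ into $H^1$. By (5.22), their first two derivatives at $s=1$ are $O^*(m^2r)$.

Using (3.2) and (5.23), we arrive at
$$2F(z^s)-2F(z)\le U(s):=4\pi\hat m_a\xi\,(s^2-1)-\frac mr\|\zeta_a\|_{L^1}(s^3-1)+\mathcal R(s),$$
where $\mathcal R\in C^2$, $\mathcal R(1)=0$, and $|\mathcal R'(1)|+|\mathcal R''(1)|\lesssim m^2r$.

Local optimality forces $U\ge0=U(1)$ near one. Thus $U'(1)=0$ and $U''(1)\ge0$. But (5.20) gives
$$U''(1)-U'(1)=-\frac{3m}r\|\zeta_a\|_{L^1}+O^*(m^2r)\le-4\pi\tau^3m^2r^{1/2}+O^*(m^2r)<0$$
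when $c_2$ is large. This is the desired contradiction.

**Step 5. Conclusion.** Set $\sigma_a=1$ in case (i), and $\sigma_a=0$ otherwise. By Step 4, either (5.19) or (5.21) holds at each needle. With (5.4), this gives
$$\Big|\sum_b\kappa_{ab}m_b\sigma_b-\theta_a-\xi_a\Big|\lesssim\tau^{1/2}m_a,\qquad(2\sigma_a-1)\xi_a\ge-r^{1/2}m_a .$$
Hence $\sigma$ is stable when $c_1$ is large. Finally, the mean value property gives
$$(y,\psi_a)=-\hat m_a+(y_a,\psi_a)=-\hat m_a+O^*(rm_a),$$
which proves (5.14). ∎

**Theorem 5.6.** *For every fixed $k\ge2$, Problem 2.3 is PLS-hard.*

*Proof.* Given a weighted graph, construct the network of Proposition 5.3 and the data (5.13). These data are rational piecewise polynomials of the required degree, with polynomially bounded $C^k$-norms. Dilate back to $\Omega$, so that $\nu=1/(4L^4)$.

Multiplying $g$ and $u_d$ by $t>0$ multiplies all local solutions by $t$. An inverse polynomial $t$ therefore brings the data into the unit ball of $C^k$.

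Choose the $\psi_a$ in (5.14) with polynomially bounded Lipschitz norm. Any control within a sufficiently small inverse polynomial distance of a local solution determines $(y,\psi_a)$ up to $1/(8N)$, by polynomial-time quadrature. By (5.14), it determines every $\sigma_a$ with $m_a\ge1/N$, and hence a locally optimal cut.

It remains to refine the grid until $1/M$ is smaller than this distance and than $\nu$. Theorem 2.2 completes the proof. ∎

**Corollary 5.7.** *Suppose that some problem in PLS has no polynomial-time algorithm. Then no algorithm computes, for all data of Problem 2.3 and all $\epsilon>0$, a piecewise polynomial control within $L^2$-distance $\epsilon$ of a local solution in time polynomial in the input length and $1/\epsilon$.*

*Proof.* Apply Theorem 5.6 with $\epsilon=1/M$. ∎

## 6. Conclusions

In three dimensions, with $g$, $u_d$ and $\nu$ as input, the SIPG strong stationarity system on uniform meshes is PLS-complete, and approximating any local solution of the continuous problem is PLS-hard. This is compatible with a priori error estimates, which provide nearby discrete solutions but no procedure for finding them. Unless PLS is solvable in polynomial time, a solver with guaranteed accuracy and polynomial work needs assumptions beyond smoothness of the data.

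We have not treated dimension two, where the capacity of a small disc decays only logarithmically, or the case of fixed $\nu$. The complexity of finding C-stationary points is also left open, since that notion allows the intermediate slopes excluded in (5.2).

## Appendix A. Proof of Lemma 4.3

We use the estimate
$$\|\phi\|_{L^\infty}\le Ch^{-1/2}\|\phi\|_{L^6}\le Ch^{-1/2}\|\phi\|_h\qquad(\phi\in\mathcal V_h). \tag{A.1}$$
It combines an inverse inequality with the broken Sobolev inequality [11, Theorem 5.3]. By scaling, its constant is independent of $L$.

**Step 1. Convergence in $L^2$.** For $f\in L^2(\Omega_L)$, let $Y\in H_0^1(\Omega_L)$ solve $(-\Delta+2\mathrm i)Y=f$, and let $Y_h$ be its SIPG approximation. Sine series give $\|Y\|_{H^2}\le C\|f\|$. Consistency, together with
$$|a_h(\phi,\bar\phi)+2\mathrm i\|\phi\|^2|\ge c(\|\phi\|_h^2+\|\phi\|^2),$$
gives $\|Y_h-I_hY\|_h\le Ch\|f\|$ for the nodal interpolant $I_hY$. By (A.1) and the embedding $H^2\subset C^{1/2}$,
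$$|(G_a-\Gamma_L(x_a,\cdot),f)|=|(Y_h)_a-Y(x_a)|\le Ch^{1/2}\|f\|.$$
Hence $\|G_a-\Gamma_L(x_a,\cdot)\|\le Ch^{1/2}$ and $\|G_a\|\le C$.

Testing the equation for $G_a$ with $\bar G_b$, and the conjugate equation for $G_b$ with $G_a$, gives $K_{ab}=2(G_a,\bar G_b)$. The same identity holds for $\Gamma_L$. With (3.6), we obtain
$$|4\pi K_{ab}-\kappa_{ab}|\le Ch^{1/2}. \tag{A.2}$$
Also $H_{aa}=a_h(G_a,\bar G_a)$. Testing with the basis function of $a$ gives $1\le Ch^{1/2}(\|G_a\|_h+1)$. Thus $H_{aa}\ge c/h$.

**Step 2. A weighted estimate.** We follow the method of Combes and Thomas [9]. Let $\vartheta\ge0$ be piecewise constant, and put $\vartheta'|_T=h^{-1}\max_{T'}|\vartheta_T-\vartheta_{T'}|$, where $T'$ runs over the face neighbors of $T$. Write $G=G_a$ and $Y=\vartheta G$.

In $a_h(G,\vartheta^2\bar G)-a_h(Y,\bar Y)$, the volume and boundary terms cancel. On an interior face with sides $\pm$ and $j=\vartheta_+-\vartheta_-$, the integrand is
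$$-\frac j2\sum_\pm\big(\partial_nG_\pm\bar Y_\mp-\partial_n\bar Y_\pm G_\mp\big)+\frac{\eta j}{h_e}\big(G_+\bar Y_--G_-\bar Y_+\big).$$
We have $|\nabla G_\pm||Y_\mp|\le(|\nabla Y_\pm|+|j||\nabla G_\pm|)|G_\mp|$ and
$$G_+\bar Y_--G_-\bar Y_+=(Y_+-Y_--jG_+)\bar G_--G_-(\bar Y_+-\bar Y_-).$$
Trace and inverse inequalities now give
$$|a_h(G,\vartheta^2\bar G)-a_h(Y,\bar Y)|\le C\|\vartheta'G\|\big(\|Y\|_h+\|\vartheta'G\|\big).$$
If $\vartheta$ vanishes on the tetrahedron of $a$, then $a_h(G,\vartheta^2\bar G)+2\mathrm i\|Y\|^2=0$. Therefore
$$\|\vartheta G\|_h+\|\vartheta G\|\le C\|\vartheta'G\|. \tag{A.3}$$

**Step 3. Decay.** Let $s$ be the distance from the barycenter of $T$ to $x_a$, and take
$$\vartheta|_T=\min\{1,(4Ns-1)_+\}\,e^{4\beta_0s}.$$
Then $\vartheta'\le C\beta_0\vartheta+CN$. For a sufficiently small fixed $\beta_0\le1/4$, (A.3) yields $\|\vartheta G_a\|_h\le CN$. By (A.1),
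$$|H_{ab}|+|K_{ab}|\le CNh^{-1/2}e^{-4\beta_0|x_a-x_b|}\qquad(a\ne b).$$
This proves the bound for $H_{ab}$. The right side also bounds $|4\pi K_{ab}-\kappa_{ab}|$. Taking its geometric mean with (A.2), with weights $1/4$ and $3/4$, gives the last assertion. ∎
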